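\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{Cor}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Quantum accessible information and diagonal dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a finite ensemble of pure states, we prove that a rank-one measurement
satisfying Holevo's first-order conditions attains the accessible
information, provided that every message has an outcome with two properties:
the posterior probability of the message is at least $19/20$, and its square
root is at least the sum of the square roots of the other posterior
probabilities. No symmetry is assumed, and the constants depend neither on
the number of states nor on the priors. The constant in the second condition
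is sharp. As a consequence, the square-root measurement is
information-optimal for equiprobable phase-shift-keyed coherent states,
whatever their number, whenever its error probability is at most $5\%$. The
same holds for almost all long binary linear codes below an explicit
positive rate. For arbitrary pure states whose Gram matrix has absolute
off-diagonal row sums at most $1/10$, and arbitrary positive priors, the
optimal measurement is unique and projective, and the accessible information
is given by an explicit convex program.
\end{abstract}

\section{Introduction}

The accessible information of an ensemble of quantum states is the maximum
of a convex function of the measurement. The first-order conditions found by
Holevo \cite{hol73} are therefore necessary for optimality, but in general
not sufficient. A complete criterion was given in \cite{hol22}, and Holevo
and Utkin \cite{hu} put it in the following form: a candidate measurement
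determines a quadratic form, and it is optimal precisely when this form is a
lower bound for the Shannon entropy. Each new ensemble thus requires a new
tight entropy inequality.

This program has been completed for equiangular equiprobable pure states,
the \textit{quantum pyramids} of Englert and \v{R}eh\'{a}\v{c}ek \cite{eng}.
The acute case was settled in \cite{hu}, and the flat and obtuse cases by
Zhang \cite{zhang} and Arulandu \cite{aru}. The proofs rely on the full
permutation symmetry, which leaves a minimizer with at most three distinct
coordinates. Other solved cases include real symmetric qubit sources
\cite{sas} and arbitrary pairs of states, for which a projective measurement
is optimal and the problem is convex \cite{lev,jo,dall,wang}. The paper
\cite{wang} also treats ensembles of full-rank states whose optimized
posterior operators commute. For the usual pure-state signal sets, such as
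phase-shift keying and linear codes, the square-root measurement (SRM)
minimizes the error probability \cite{ban,skih,ef}, and for group-covariant
signals it has long been known to satisfy the first-order conditions for
information \cite{ban,sohma}. As far as we know, there has been no general
result showing that it attains the accessible information.

In section \ref{sec:main} we show that for pure states the entropy
inequality holds automatically under a condition of \textit{diagonal
dominance} (theorem \ref{th1}). Namely, a rank-one measurement satisfying
the first-order conditions is globally optimal if for each message $i$ there
is an outcome $k$ whose posterior distribution obeys
\begin{equation}\label{post}
\sum_{j\neq i}\sqrt{p(j|k)}\leq\sqrt{p(i|k)},\qquad p(i|k)\geq\frac{19}{20}.
\end{equation}
In section \ref{sec:pyr} this gives, in a few lines, the known solution for
all pyramids with at least $20$ edges. The two transitions found for
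pyramids also show that neither condition in (\ref{post}) can be dropped.
The first one is sharp, and in the second $19/20$ cannot be replaced by
$0.87$.

Section \ref{sec:sym} concerns equiprobable pure states with an Abelian
symmetry group. The SRM is information-optimal if the Gram matrix is
diagonally dominant and the error probability is at most $1/20$. Under a
stronger bound on the overlaps we also carry out the maximization over
priors (theorem \ref{th2}). This applies to phase-shift keying and to linear
codes. Some separation of the signals is indispensable: at any fixed
amplitude the SRM fails to be optimal when the number of phases is large
enough, and the canonical phase measurement is not information-optimal for
any nonzero coherent state with a uniformly random phase (proposition
\ref{prop1}).

In section \ref{sec:gen} we give up symmetry. Levitin \cite{lev} conjectured
that a von Neumann measurement is optimal when the number of states equals
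the dimension, and Shor \cite{shor} disproved this with three pure states.
Theorem \ref{th3} shows that the conjecture is true for any number of pure
states and any positive priors if the overlaps of each state with the others
sum to at most $1/10$ in modulus. It also reduces the computation of the
accessible information in this range to a convex program.

The longer proofs are collected in section \ref{sec:proofs}. As in the work
on log-Sobolev inequalities \cite{rot,dsc} and in \cite{hu}, we start from
the equation satisfied by a minimizer. The new step is to test this equation
against a single outcome, the one pointing to the largest coordinate of the
minimizer. The quadratic form then never has to be computed or estimated,
which is why the dimension does not enter.

\section{Accessible information: a sufficient condition for optimality}
\label{sec:main}

Let $\mathcal{E}=\{\pi_j,\psi_j\}_{j=1,\dots,m}$ be an ensemble of unit
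vectors spanning a Hilbert space $\mathcal{H}$, with probabilities
$\pi_j>0$. Its \textit{accessible information} $A(\mathcal{E})$ is the
supremum, over observables $\mathcal{M}=\{M_k\}$, of the mutual information
$I(\mathcal{E},\mathcal{M})$ of the distribution
$\pi_j\langle\psi_j|M_k\psi_j\rangle$. Refining an observable does not
decrease the information, and the supremum is attained on a rank-one
observable $M_k=|\varphi_k\rangle\langle\varphi_k|$ with at most $m^2$
outcomes \cite{dav}. Uniqueness of an optimal observable is always
understood up to relabeling and merging of proportional components.
Logarithms are natural, and $0\log0=0$.

With a rank-one observable we associate its \textit{amplitude vectors}
$x^k=T\varphi_k\in\mathbb{C}^m$, where
$(T\varphi)_j=\sqrt{\pi_j}\langle\psi_j|\varphi\rangle$. They satisfy
\begin{equation}\label{dec}
\sum_k|x^k\rangle\langle x^k|=R,\qquad
R_{ij}=\sqrt{\pi_i\pi_j}\,\langle\psi_i|\psi_j\rangle .
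\end{equation}
Since $T$ is injective and $TT^*=R$, every decomposition (\ref{dec}) comes
from exactly one such observable. The vectors of any decomposition span the
range $V$ of $R$. For $x\in\mathbb{C}^m$ put
\begin{equation*}
H(x)=-\sum_j|x_j|^2\log\frac{|x_j|^2}{\|x\|^2},\qquad
D(x)_j=-x_j\log\frac{|x_j|^2}{\|x\|^2},
\end{equation*}
both being zero at $x=0$. The function $H$ is continuously differentiable,
its derivative at $x$ in the direction $y$ is $2\re\langle y|D(x)\rangle$,
and $H(x)=\langle x|D(x)\rangle$. The posterior probabilities are
$p(j|k)=|x^k_j|^2/\|x^k\|^2$, so that
\begin{equation}\label{info}
I(\mathcal{E},\mathcal{M})=H(\sqrt{\pi})-\sum_kH(x^k),
\end{equation}
where $H(\sqrt\pi)$ is the Shannon entropy of the prior.

The substitution $x^k\to x^k\cos t+\omega x^l\sin t$,
$x^l\to x^l\cos t-\bar\omega x^k\sin t$ with $|\omega|=1$ preserves
(\ref{dec}). Differentiating at $t=0$, we see that an optimal observable is
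\textit{stationary}:
\begin{equation}\label{stat}
\langle x^k|D(x^l)\rangle=\langle D(x^k)|x^l\rangle\quad\text{for all }k,l.
\end{equation}
These are the first-order conditions of \cite{hol73}. Under (\ref{stat}), a
relation $\sum_lc_lx^l=0$ implies $\sum_lc_lD(x^l)\perp V$. Hence the
formula
\begin{equation*}
\Lambda x^k=P_VD(x^k),
\end{equation*}
with $P_V$ the orthogonal projection, defines a linear operator on $V$. It
is Hermitian, again by (\ref{stat}). This is the dual operator in the
criterion of \cite{hol22,hu}.

We call a nonzero vector $x$ \textit{$i$-dominant} if
\begin{equation}\label{dom}
\sum_{j\neq i}|x_j|\leq|x_i|,\qquad
\sum_{j\neq i}|x_j|^2\leq\frac{|x_i|^2}{19},
\end{equation}
and \textit{strictly $i$-dominant} if in addition the first inequality is
strict. For an amplitude vector, (\ref{dom}) is the same as (\ref{post}).

\begin{Th}\label{th1}
Let $\mathcal{M}$ be a stationary rank-one observable for a pure-state
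ensemble $\mathcal{E}$. Suppose that for every $i=1,\dots,m$ one of its
amplitude vectors, denoted by $f^i$, is $i$-dominant.

\begin{description}
\item[(i)] The entropy inequality
\begin{equation}\label{ent}
H(z)\geq\langle z|\Lambda z\rangle,\qquad z\in V,
\end{equation}
holds, with equality at all amplitude vectors of $\mathcal{M}$. Consequently
$I(\mathcal{E},\mathcal{M})=A(\mathcal{E})$.

\item[(ii)] If each $f^i$ is strictly $i$-dominant, then equality in
(\ref{ent}) holds only for multiples of $f^1,\dots,f^m$. In this case the
information-optimal observable is unique and is given by an orthonormal
basis of $\mathcal{H}$.
\end{description}
\end{Th}

\begin{proof}
Equality at the $x^k$ follows from the definition of $\Lambda$. The
inequality (\ref{ent}) and the first assertion of (ii) are proved in
subsection \ref{pf1}. Here we deduce the rest. For any decomposition
$\{y^l\}$ of $R$,
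\begin{equation*}
\sum_lH(y^l)\geq\Tr\Lambda R=\sum_kH(x^k),
\end{equation*}
so $\mathcal{M}$ is optimal by (\ref{info}). Moreover, $\{y^l\}$ is optimal
only if every $y^l$ gives equality in (\ref{ent}).

In case (ii) it follows that, after merging, each optimal decomposition has
the form $R=\sum_iw_i|f^i\rangle\langle f^i|$. The $f^i$ are the columns of
a strictly diagonally dominant matrix, hence linearly independent. Thus the
$w_i$ are unique and $\dim\mathcal{H}=m$. A rank-one observable with $m$
outcomes in dimension $m$ is an orthonormal basis. Finally, an optimal
observable cannot have a component of rank two or more, because such a
component has rank-one refinements in infinitely many directions, all of
which would be optimal.
\end{proof}

In part (i) the states may be linearly dependent, and $\mathcal{M}$ may have
further outcomes which are not dominant. Both possibilities occur in the
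following example.

\section{Example: quantum pyramids and regular graphs}
\label{sec:pyr}

A pyramid consists of the equiprobable vectors
$\psi_j=ae_j+b\sum_{k\neq j}e_k$, where $\{e_j\}$ is an orthonormal basis,
$a^2+(m-1)b^2=1$ and $-a/(m-1)\leq b<a$. Let $m\geq20$. We recover the
result of \cite{hu,zhang,aru} in this range.

The amplitude vectors of the SRM are proportional to the permutations of
$(a,b,\dots,b)$, and (\ref{stat}) holds by symmetry. If $(m-1)|b|\leq a$,
then $a^2\geq(m-1)/m\geq19/20$, so the SRM is optimal. This covers the
moderately acute, obtuse and flat pyramids.

For a strongly acute pyramid, $(m-1)b>a$, the matrix $R$ is a convex
combination of the matrix of the critical pyramid, which has
$a_c=(m-1)b_c=\sqrt{(m-1)/m}$, and the projection onto $(1,\dots,1)$. This
gives a decomposition with $m$ dominant vectors and one constant vector. The
only additional condition in (\ref{stat}) is the vanishing of
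\begin{equation}\label{crit}
a\log(ma^2)+(m-1)b\log(mb^2)
\end{equation}
at $(a_c,b_c)$. It holds because $ma_c^2=m-1=(mb_c^2)^{-1}$. Hence this
decomposition is optimal, and
$A(\mathcal{E})=\frac{m-1}{m-2}(a-b)^2\log(m-1)$.

\begin{Rem}
By the criterion of \cite{hu}, theorem 1, the inequality (\ref{ent}) is also
necessary for optimality. Take an acute pyramid with $m>20$ and $a^2$
slightly below $(m-1)/m$. The expression (\ref{crit}) has a positive
derivative in $a^2$ at the critical point, so it is now negative. This means
that for the SRM the inequality (\ref{ent}) fails at $z=(1,\dots,1)$.
Therefore the first condition in (\ref{dom}) cannot be relaxed by any
constant factor greater than $1$.

Next take Shor's lifted trine \cite{shor} with $m=3$, $b<0$, $a^2=0.87$. The
first condition in (\ref{dom}) holds strictly for the SRM. But $\Lambda$ has
the eigenvalue $0.696\ldots>\log2$ on $z=(1,-1,0)$, and (\ref{ent}) fails.
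Thus the best constant in place of $19/20$ lies between $0.87$ and $0.95$.
We do not determine it.
\end{Rem}

Theorem \ref{th1} also produces explicit inequalities without any symmetry.
Let $N$ be the adjacency matrix of an arbitrary simple $d$-regular graph,
and let $t$ be real with $0<|t|<1/d$ and $dt^2\leq1/19$. Applying $D$ to the
columns of $X=I+tN$ gives the matrix $\log(1+dt^2)X-t\log(t^2)N$. It is
Hermitian and commutes with $X$, which is (\ref{stat}). Hence, for all unit
vectors $z$,
\begin{equation*}
-\sum_j|z_j|^2\log|z_j|^2\geq\log(1+dt^2)
-t\log(t^2)\,\langle z|N(I+tN)^{-1}z\rangle ,
\end{equation*}
with equality exactly at the unit multiples of the columns of $X$. For the
complete graph these are inequalities of \cite{hu}.

\section{Symmetric ensembles}
\label{sec:sym}

The separation of the states will be measured by
\begin{equation}\label{gamma}
\gamma=\max_i\sum_{j\neq i}|\langle\psi_i|\psi_j\rangle| .
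\end{equation}
The Gram matrix is diagonally dominant when $\gamma\leq1$.

\subsection{The square-root measurement}

Let the index $j$ run over an Abelian group of order $m$, let $\pi_j=1/m$,
and let the Gram matrix be $G_{jk}=\langle\psi_j|\psi_k\rangle=g_{j-k}$. Its
square root is $S_{jk}=s_{j-k}$, where $s$ is the unit vector
\begin{equation*}
s_j=\frac1m\sum_\chi\chi(j)\Bigl(\sum_lg_l\overline{\chi(l)}\Bigr)^{1/2}
\end{equation*}
and $\chi$ runs over the characters of the group. The SRM has the vectors
$\varphi_k=(\sum_j|\psi_j\rangle\langle\psi_j|)^{-1/2}\psi_k$, so its
amplitude vectors are the columns of $S/\sqrt m$. Its error probability
$P_e=1-s_0^2$ is the least possible \cite{ef}. We denote by $C_1$ the
maximum of the mutual information over both priors and observables, that is,
the capacity of the alphabet $\{\psi_j\}$ with a fixed measurement of each
letter.

\begin{Th}\label{th2}
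Consider an ensemble of this form.
\begin{description}
\item[(i)] If $P_e\leq1/20$ and $\sum_{j\neq0}|s_j|\leq s_0$, then the SRM
is information-optimal and
\begin{equation}\label{srm}
A(\mathcal{E})=\log m+\sum_j|s_j|^2\log|s_j|^2 .
\end{equation}
The second condition holds whenever $\gamma\leq1$. If $P_e\leq1/20$ and
$\gamma<1$, the SRM is the only optimal observable.

\item[(ii)] If $\gamma\leq2/5$, then both conditions of (i) hold, and $C_1$
is also equal to (\ref{srm}).
\end{description}
\end{Th}

\begin{proof}
(i) The matrix $\tilde S_{jk}=D(s)_{j-k}$ is Hermitian. It commutes with
$S$, as both are convolutions on an Abelian group. Hence the SRM is
stationary, and theorem \ref{th1} gives (\ref{srm}).

Let $\gamma\leq1$ and $\theta=1-\sqrt{1-\gamma}$. In the binomial series for
$S=\sqrt{I+(G-I)}$ estimate each term by its maximal absolute row sum. This
yields $1-s_0+\sum_{j\neq0}|s_j|\leq\theta$, whence
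\begin{equation}\label{theta}
\sum_{j\neq0}|s_j|\leq\theta s_0 .
\end{equation}
Here $\theta\leq1$, strictly if $\gamma<1$. This proves (i).

(ii) Now $\theta<0.226$, so $\theta^2<1/19$ and (\ref{theta}) gives
$P_e\leq1/20$. The inequality (\ref{ent}) holds on all of $\mathbb{C}^m$,
with the convolution $\Lambda=S^{-1}\tilde S$. Write
$\Lambda_{jk}=\lambda_{j-k}$ and $w_j=\re\bar\lambda_jg_j$. Then
$w_{-j}=w_j$ and $\sum_jw_j=m^{-1}\Tr\Lambda G=H(s)$. Since
$t\log^2t^2\leq16/e^2$ on $[0,1]$, we have
\begin{equation*}
\|D(s)\|^2\leq\log^2\frac{20}{19}+\frac{16\theta}{e^2}<\frac12 .
\end{equation*}
Also $\lambda=S^{-1}D(s)$ and $G\geq(1-\gamma)I$. By the Cauchy--Schwarz
inequality,
\begin{equation*}
W\equiv\sum_{j\neq0}|w_j|\leq\gamma\|\lambda\|
\leq\frac{\gamma}{\sqrt{2(1-\gamma)}}<\frac12 .
\end{equation*}

Take any prior $\pi$, possibly with zero entries, and any rank-one
observable. The relations (\ref{dec}), (\ref{info}) remain valid. Put
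$B=\sum_j\sqrt{\pi_j/m}$ and $v_j=\sqrt{\pi_j}-B/\sqrt m$, so that
$\|v\|^2=1-B^2$. By (\ref{ent}),
\begin{align*}
\sum_kH(x^k)&\geq\sum_{j,k}w_{j-k}\sqrt{\pi_j\pi_k}
=H(s)-\frac12\sum_{j\neq k}w_{j-k}(v_j-v_k)^2\\
&\geq H(s)-2W(1-B^2).
\end{align*}
On the other hand, Jensen's inequality gives
$\log m-H(\sqrt\pi)\geq-\log B^2\geq1-B^2$. Since $2W<1$, the information
(\ref{info}) is at most $\log m-H(s)$.
\end{proof}

\subsection{Phase-shift keying and linear codes}

The $m$-ary phase-shift keying (PSK) ensemble with amplitude $\alpha>0$
consists of the equiprobable coherent states $|\alpha e^{2\pi ij/m}\rangle$,
$j\in\mathbb{Z}_m$. Here $|g_j|=\exp(-2\alpha^2\sin^2(\pi j/m))$.

\begin{Cor}
For PSK with any $m\geq2$ and $P_e\leq1/20$, the SRM is the unique
information-optimal observable, and $A(\mathcal{E})$ is given by
(\ref{srm}). If $2\alpha^2\sin^2(\pi/m)\geq\log6$, then $P_e\leq1/20$ and
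(\ref{srm}) is also the capacity $C_1$.
\end{Cor}

\begin{proof}
Let $q=|g_1|$. For $u,v\geq0$ with $u+v\leq\pi/2$ one has
$\sin^2(u+v)\geq\sin^2u+\sin^2v$. Hence $|g_{\pm j}|\leq q^j$ for
$1\leq j\leq m/2$, and $\gamma\leq2q/(1-q)$. For $q\leq1/6$ this gives
$\gamma\leq2/5$, which proves the second assertion.

For the first one it suffices to show that $\gamma<1$. This is clear for
$m=2$. For $m\geq3$ we have $|s_1|^2=|s_{-1}|^2\leq P_e/2$, and
$g_1=\sum_js_js_{1-j}$ gives
\begin{equation*}
q\leq2s_0|s_1|+P_e-|s_1|^2\leq\sqrt{2P_e(1-P_e)}+\frac{P_e}2
\leq\sqrt{0.095}+0.025<\frac13 .\qedhere
\end{equation*}
\end{proof}

Next let $u_0,u_1$ be unit vectors with
$\langle u_0|u_1\rangle=\kappa\in[0,1)$. A linear code
$\mathcal{C}\subset\mathbb{F}_2^n$ defines the equiprobable states
$u_{c_1}\otimes\dots\otimes u_{c_n}$, $c\in\mathcal{C}$. For these
$g_c=\kappa^{|c|}$, where $|c|$ is the Hamming weight.

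\begin{Cor}
If $\sum_{c\in\mathcal{C},\,c\neq0}\kappa^{|c|}\leq2/5$, then the SRM is the
unique information-optimal joint measurement of the codeword states, and no
other prior on $\mathcal{C}$ gives more information. For a uniformly random
linear code of dimension $k$, the condition fails with probability at most
$\frac52\,2^{k-n}(1+\kappa)^n$. This is exponentially small in $n$ at every
fixed rate $k/n<1-\log_2(1+\kappa)$.
\end{Cor}

\begin{proof}
The sum is $\gamma$, so theorem \ref{th2} applies. A nonzero word belongs to
the random code with probability at most $2^{k-n}$. Hence the mean of
$\gamma$ is at most $2^{k-n}(1+\kappa)^n$, and Markov's inequality finishes
the proof.
\end{proof}

\subsection{The case of densely spaced phases}

The SRM for PSK is stationary for all $m$ and $\alpha$, so one might expect
it to be always optimal. It is not. Recall that the \textit{canonical phase
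observable} is $|\varphi_\vartheta\rangle\langle\varphi_\vartheta|\,
d\vartheta/2\pi$, where
$|\varphi_\vartheta\rangle=\sum_{n\geq0}e^{in\vartheta}|n\rangle$ in the
photon number basis.

\begin{prop}\label{prop1}
Fix $\alpha>0$. The canonical phase observable does not attain the
accessible information of the ensemble $\{|\alpha e^{i\vartheta}\rangle\}$
with uniformly distributed $\vartheta$. For all sufficiently large $m$
(depending on $\alpha$), the SRM does not attain the accessible information
of $m$-ary PSK.
\end{prop}

The proof is in subsection \ref{pf3}. It gives no estimate of the gap.

\section{Ensembles without symmetry}
\label{sec:gen}

Without symmetry there is no explicit candidate to which theorem \ref{th1}
could be applied. We shall prove that a suitable one exists when the
quantity (\ref{gamma}) satisfies $\gamma\leq1/10$.

Let $\Gamma_{ij}=|\langle\psi_i|\psi_j\rangle|$ for $i\neq j$ and
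$\Gamma_{ii}=0$. Define
\begin{equation}\label{beta}
B=\frac14\Bigl(I-\sqrt{I-\tfrac{28}{3}\Gamma}\Bigr),\qquad
\beta_{ij}=B_{ij}+\frac1{50m}.
\end{equation}
By the binomial series, $B$ is symmetric, its entries are nonnegative, and
its row sums are less than $1/5$. Let $\mathcal{K}_i$ be the convex cone of
positive semidefinite $m\times m$ matrices $Y$ such that
$|Y_{ji}|\leq\beta_{ij}Y_{ii}$ for $j\neq i$. For $Y\in\mathcal{K}_i$ put
$y_j=Y_{ji}/\sqrt{Y_{ii}}$, with $y=0$ if $Y_{ii}=0$, and
\begin{equation*}
\Phi_i(Y)=H(y)-\sum_{j\neq i}\bigl(Y_{jj}-|y_j|^2\bigr)
\log\bigl(e^3\beta_{ij}^2\bigr).
\end{equation*}

\begin{Th}\label{th3}
Let $\mathcal{E}$ be an ensemble of any finite number of pure states with
$\gamma\leq1/10$ and arbitrary positive priors.
\begin{description}
\item[(i)] The information-optimal observable is unique and is given by an
orthonormal basis of $\mathcal{H}$.
\item[(ii)] The functions $\Phi_i$ are convex on $\mathcal{K}_i$, and
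\begin{equation}\label{prog}
A(\mathcal{E})=H(\sqrt\pi)-\min\Bigl\{\sum_{i=1}^m\Phi_i(Y_i):\
Y_i\in\mathcal{K}_i,\ \sum_{i=1}^mY_i=R\Bigr\}.
\end{equation}
\end{description}
\end{Th}

The proof is in subsection \ref{pf2}. We have not optimized the constant
$1/10$. It cannot be replaced by $1$, since the counterexample of
\cite{shor} has $\gamma<1$.

\section{Proofs}
\label{sec:proofs}

The notation for auxiliary constants is local to each proof.

\subsection{The entropy inequality of theorem \ref{th1}}
\label{pf1}

We shall compare a minimizer with a dominant vector. The first lemma applies
when they are far apart, and the second when they are close. For $p,q\geq0$
let
\begin{equation*}
\Psi(p,q)=pq\,|\log(p/q)|,
\end{equation*}
with $\Psi=0$ if $pq=0$.

\begin{Lem}\label{far}
Let $a\geq8/7$, and let finitely many numbers $p_j\geq0$ and
$0\leq q_j\leq1$ satisfy
\begin{equation}\label{cons}
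\sum_jp_j\leq a,\qquad\sum_jp_j^2\leq\frac{a^2}{19},\qquad
1+\sum_jq_j^2\leq a^2+\sum_jp_j^2 .
\end{equation}
Then $\sum_j\Psi(p_j,q_j)\leq a\log a$. Equality is possible only if the
first and the third relations in (\ref{cons}) are both equalities.
\end{Lem}

\begin{proof}
Put $L=\log a$. In the first two cases below the inequality is strict.

\textit{Case 1: $8/7\leq a\leq7/2$.} The minimum of $\frac23\cosh u-u$ is
$\frac{\sqrt{13}}3-\log\frac{3+\sqrt{13}}2>0.007$. Therefore
$\Psi(p,q)\leq(p^2+q^2)/3$, and by (\ref{cons})
\begin{equation*}
\sum_j\Psi(p_j,q_j)\leq\frac{7a^2}{19}-\frac13=aL-a\,\omega(a),\qquad
\omega(a)=\log a-\frac{7a}{19}+\frac1{3a}.
\end{equation*}
The function $a^2\omega'(a)$ is a concave quadratic, positive at $a=1$.
Hence on $[1,\infty)$ the function $\omega$ first increases and then
decreases. Since $\omega(8/7)>0.004$ and $\omega(7/2)>0.05$, it is positive
on our interval.

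\textit{Case 2: $7/2\leq a<\sqrt{19}$.} Here
\begin{equation*}
\Psi(p,q)\leq\frac{L+1}{2a}\,q^2+\frac{a(L-1)}2\,p^2 .
\end{equation*}
For $q\geq p>0$ write $q/p=ae^s$. The inequality becomes
$L+s\leq\frac{L+1}2e^s+\frac{L-1}2e^{-s}$, and follows from $L>1$ and
$e^{\pm s}\geq1\pm s$. For $q<p$ it follows from $\Psi(p,q)\leq p^2/e$ and
$a(L-1)/2>0.44$. For $p=0$ it is trivial. By (\ref{cons}), $\sum p_j^2<1$
and $\sum q_j^2<a^2$. Summation gives $\sum\Psi(p_j,q_j)<aL$.

\textit{Case 3: $a\geq\sqrt{19}$.} Put $P=a/\sqrt{19}\geq1$ and
\begin{equation*}
c_1=L-\tanh L>0,\qquad c_2=\frac1{2\cosh L}=\frac a{a^2+1}.
\end{equation*}
We claim that
\begin{equation}\label{point}
\Psi(p,q)\leq c_1p+c_2(q^2-p^2),\qquad0\leq p\leq P,\quad0\leq q\leq1 .
\end{equation}
Since $p_j\leq P$ and $c_1a+c_2(a^2-1)=aL$, summation of (\ref{point})
proves the lemma together with the statement about equality.

For $p=0$ the claim is trivial. Let $q\geq p>0$ and $u=\log(q/p)$. Convexity
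of $\sinh$ on $[0,\infty)$ gives $u\leq c_1+2c_2\sinh u$. Multiplying by
$pq$ and using $q\leq1$, we get (\ref{point}).

Let $q<p$. We have to show that $q\log(p/q)+c_2(p-q^2/p)\leq c_1$. The left
side increases with $p$, so we may take $p=P$. After substitution of
$c_1,c_2$ the inequality reads
\begin{equation}\label{aux}
q\log\frac1q\leq\Bigl(\frac{\log19}2-1-\frac1{\sqrt{19}}\Bigr)+(1-q)\log P
+\frac{\sqrt{19}\,q^2+2+1/\sqrt{19}}{19P^2+1}.
\end{equation}
The first bracket exceeds $0.24$, and the last term is at least
$(q^2/5+0.11)P^{-2}$. Since $2\log P+P^{-2}\geq1$, the right side of
(\ref{aux}) is at least
\begin{equation*}
0.24+\min\Bigl\{\frac{1-q}2,\ \frac{q^2}5+0.11\Bigr\}.
\end{equation*}
Now $q\log(1/q)\leq e^{-1-s}+sq$ for every real $s$. The choices $s=-1/2$
and $s=2/15$ give, respectively,
\begin{align*}
q\log\frac1q&\leq e^{-1/2}-\frac q2<0.24+\frac{1-q}2,\\
q\log\frac1q&\leq e^{-17/15}+\frac1{45}+\frac{q^2}5<0.35+\frac{q^2}5 .
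\end{align*}
This proves (\ref{aux}).
\end{proof}

The next estimate goes in the direction opposite to Rothaus's inequality for
the entropy of a shifted function \cite{rot}. For a fixed index $i$, let
$x'$ denote the vector $x$ with the $i$-th coordinate deleted.

\begin{Lem}\label{near}
Let $\|f\|=1$, $y\neq0$, $y_i=0$ and $z=f+y$. Then
\begin{equation*}
\Delta\equiv H(z)-H(f)-2\re\langle y|D(f)\rangle-H(y)
\geq2\|y\|^2\log\frac3{e(\|z'\|+2\|f'\|)}.
\end{equation*}
\end{Lem}

\begin{proof}
Both sides are continuous in $f$, so we may assume that all $f_j\neq0$. We
have
$H(f)+2\re\langle y|D(f)\rangle=-\sum_j(|z_j|^2-|y_j|^2)\log|f_j|^2$, hence
\begin{equation}\label{delta}
\Delta=\sum_j|y_j|^2\log\frac{|y_j|^2}{\|y\|^2|f_j|^2}
-\sum_j|z_j|^2\log\frac{|z_j|^2}{\|z\|^2|f_j|^2}.
\end{equation}
Put $u_j=|z_j|/|f_j|$ and $\phi(u)=u^2\log u^2-u^2+1$. Since
$\|z\|^2\log\|z\|^2\geq\|z\|^2-1$, the second sum in (\ref{delta}) is at
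most $\sum_j|f_j|^2\phi(u_j)$. Further, $\phi(1)=\phi'(1)=0$, and
$\phi''(u)=4\log(eu)$ is concave. By Taylor's formula and Jensen's
inequality,
\begin{equation*}
\phi(u)=(u-1)^2\int_0^1(1-s)\,\phi''(1+s(u-1))\,ds
\leq2(u-1)^2\log\frac{e(u+2)}3 .
\end{equation*}
The last logarithm is positive for all $u\geq0$, and
$|f_j|\,|u_j-1|\leq|y_j|$. With $w_j=e(|z_j|+2|f_j|)/3$ we obtain
\begin{equation*}
\Delta\geq\sum_{j\neq i}|y_j|^2\log\frac{|y_j|^2}{\|y\|^2w_j^2}
\geq-\|y\|^2\log\sum_{j\neq i}w_j^2
\end{equation*}
by the log-sum inequality. It remains to note that
$\|w'\|\leq e(\|z'\|+2\|f'\|)/3$.
\end{proof}

\begin{proof}[Proof of (\ref{ent}) and of its equality cases]
Let $F(x)=H(x)-\langle x|\Lambda x\rangle$, and let $\mu$ be the minimum of
$F$ on the unit sphere of $V$. Since $F(x^k)=0$, we have $\mu\leq0$. Take
any minimizer and rescale it to a vector $z$ with $\|z\|^2=e^\mu\leq1$. The
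Lagrange condition $P_VD(z)=\Lambda z+\mu z$ then becomes
\begin{equation*}
\Lambda z=-P_V\bigl(z_j\log|z_j|^2\bigr)_{j=1}^m .
\end{equation*}

Choose $i$ with $|z_i|=\max_j|z_j|$, and put $f=f^i/\|f^i\|$. The identity
$\langle f|\Lambda z\rangle=\langle\Lambda f|z\rangle$ gives
\begin{equation*}
\sum_{j:\,f_jz_j\neq0}\bar f_jz_j\log\frac{|z_j|}{|f_j|}=0 .
\end{equation*}
Put $a=|f_i|/|z_i|$, and for $j\neq i$ put $p_j=|f_j|/|z_i|$,
$q_j=|z_j|/|z_i|\leq1$. By the triangle inequality,
\begin{equation}\label{test}
a\,|\log a|\leq\sum_{j\neq i}\Psi(p_j,q_j).
\end{equation}
The first two relations in (\ref{cons}) hold because $f$ is $i$-dominant.
The third one says that $\|z\|\leq\|f\|$, and it is an equality only if
$\mu=0$.

If $a\geq8/7$, then (\ref{test}) forces equality in lemma \ref{far}. Hence
$\mu=0$, and $f^i$ is not strictly dominant.

Let $a<8/7$. Multiply $z$ by $f_i/z_i$, keeping the same notation. Now
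$z_i=f_i$, $\|z\|<8/7$, and still $F(z)=\mu\|z\|^2$. Since
$|f_i|^2\geq19/20$,
\begin{equation*}
\|z'\|^2<\frac{64}{49}-\frac{19}{20}<0.6^2,\qquad\|f'\|<0.224 .
\end{equation*}
Thus $\|z'\|+2\|f'\|<1.05<3/e$. The vector $y=z-f\in V$ has $y_i=0$ and
$\|y\|<0.83<\|z\|$. Suppose that $y\neq0$. Expanding
$\langle z|\Lambda z\rangle$ and using $\Lambda f=P_VD(f)$, we find that
$F(z)-F(y)$ is the quantity $\Delta$ of lemma \ref{near}. Consequently
\begin{equation*}
0<F(z)-F(y)\leq\mu\bigl(\|z\|^2-\|y\|^2\bigr)\leq0,
\end{equation*}
which is impossible. Hence $z=f$, and again $\mu=0$.

This proves (\ref{ent}). Every nonzero vector giving equality is a multiple
of a minimizer. If all $f^i$ are strictly dominant, then the alternative
$a\geq8/7$ cannot occur, so such a vector is a multiple of some $f^i$.
\end{proof}

\subsection{The case of arbitrary priors: theorem \ref{th3}}
\label{pf2}

In this subsection $\|\cdot\|_\infty$ is the maximal absolute row sum of a
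matrix. For an $m\times m$ matrix $X$ with positive diagonal, define a
symmetric matrix $K=K(X)$ by
\begin{equation*}
K_{ik}=\frac{\max\{|X_{ik}|,|X_{ki}|\}}{\min\{X_{ii},X_{kk}\}}
\quad(i\neq k),\qquad K_{ii}=0 .
\end{equation*}
Call $X$ a \textit{good factor} of $R$ if $XX^*=R$, the columns of $X$
satisfy (\ref{stat}), and $\|K(X)\|_\infty\leq1/5$. The $i$-th column of a
good factor satisfies both inequalities (\ref{dom}) strictly. By theorem
\ref{th1}, the columns then form the unique optimal decomposition of $R$.

\begin{Lem}\label{apr}
Let $\gamma\leq1/10$. For a good factor one has, entrywise,
\begin{equation}\label{rec}
K\leq\tfrac76\Gamma+2K^2 .
\end{equation}
Consequently $K\leq B$ entrywise, with $B$ from (\ref{beta}), and
$\|K\|_\infty<1/5$.
\end{Lem}

\begin{proof}
Fix $i\neq k$ with $\kappa\equiv K_{ik}>0$. Put $b_{jl}=X_{jl}/X_{ll}$ and
\begin{equation*}
u=b_{ik},\qquad v=\bar b_{ki},\qquad\sigma=X_{kk}/X_{ii},
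\end{equation*}
so that $\kappa=\max\{|u|,|v|,\sigma|u|,|v|/\sigma\}$. The squared norms of
the $j$-th row and of the $j$-th column of $X$ lie between $X_{jj}^2$ and
$1.04X_{jj}^2$. The former equals $\pi_j$. Dividing the equation
$(XX^*)_{ik}=R_{ik}$ by $X_{ii}X_{kk}$, we see that $g=\sigma u+v/\sigma$
satisfies
\begin{equation}\label{gb}
|g|\leq1.04\,\Gamma_{ik}+(K^2)_{ik}.
\end{equation}

Let $\eta(u)=u\log(1/|u|)$. The condition (\ref{stat}) for the columns $i,k$
reads
\begin{equation}\label{st2}
\eta(u)-\eta(v)=\delta(u+v)+\sum_{j\neq i,k}\bar b_{ji}b_{jk}
\Bigl(\log\frac{|b_{jk}|}{|b_{ji}|}+\delta\Bigr),
\end{equation}
where $\delta=\frac12\log(\sum_j|b_{ji}|^2/\sum_j|b_{jk}|^2)$, so
$|\delta|\leq0.02$, and terms with $b_{ji}b_{jk}=0$ are omitted. Put
$\ell=\log(1/\kappa)-1\geq\log5-1>0.609$. As a map of the real plane, $\eta$
has a symmetric Jacobian with the eigenvalues $\log(1/|u|)$ and
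$\log(1/|u|)-1$. Integration along the segment from $v$ to $u$ gives
$|\eta(u)-\eta(v)|\geq\ell|u-v|$.

To estimate the right side of (\ref{st2}), let $p\geq q>0$ be the numbers
$|b_{ji}|,|b_{jk}|$. Since $\log t\leq t/e$,
\begin{equation*}
pq\Bigl(\log\frac pq+0.02\Bigr)=\ell pq+pq\log\frac{e^{1.02}\kappa p}q
\leq\ell pq+e^{0.02}\kappa p^2 .
\end{equation*}
The sum over $j$ of the products $pq$ is at most $(K^2)_{ik}$, and that of
the squares $p^2$ is at most $0.08$. As $0.04+0.08e^{0.02}<0.1217<\ell/5$,
we obtain
\begin{equation}\label{db}
|u-v|\leq(K^2)_{ik}+\kappa/5 .
\end{equation}

Finally,
\begin{equation*}
u=\frac{\sigma g+(u-v)}{1+\sigma^2},\qquad
v=\frac{\sigma g-\sigma^2(u-v)}{1+\sigma^2}.
\end{equation*}
Hence, whatever the value of $\sigma$,
$\kappa\leq\max\{|g|/2+|u-v|,\ |g|+|u-v|/2\}$. By (\ref{gb}) and (\ref{db}),
at least one of the inequalities
\begin{equation*}
0.8\kappa\leq0.52\,\Gamma_{ik}+1.5(K^2)_{ik},\qquad
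0.9\kappa\leq1.04\,\Gamma_{ik}+1.5(K^2)_{ik}
\end{equation*}
holds, and each implies (\ref{rec}).

The map $Y\mapsto\frac76\Gamma+2Y^2$ preserves the set of entrywise
nonnegative matrices with $\|Y\|_\infty\leq1/5$. On this set it is entrywise
monotone and is a contraction with constant $4/5$. Its fixed point is $B$.
Iteration of (\ref{rec}) gives $K\leq B$.
\end{proof}

\begin{proof}[Proof of theorem \ref{th3}]
(i) It suffices to find a good factor of $R$. For $t\in[0,1]$ the positive
definite matrix $R_t=(1-t)\,\mathrm{diag}(\pi)+tR$ corresponds to an
ensemble with the same priors and with $\gamma\leq1/10$. Let $\mathcal{T}$
be the set of $t$ for which $R_t$ has a good factor. It contains $0$. It is
closed, because good factors are bounded, satisfy $X_{jj}^2\geq\pi_j/1.04$,
and are otherwise defined by closed conditions.

To show that $\mathcal{T}$ is open, let $X$ be a good factor of $R_t$ and
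let $t_n\to t$. Take optimal decompositions of $R_{t_n}$ with $m^2$ vectors,
some of which may be zero. Along a subsequence they converge to a
decomposition of $R_t$. The limit is optimal, since the factors
$R_{t_n}^{1/2}R_t^{-1/2}X$ of $R_{t_n}$ converge to $X$. By uniqueness, it
contains a nonzero multiple of each column of $X$. For large $n$ the $n$-th
decomposition therefore contains a strictly $i$-dominant vector for each
$i$. Being optimal, it is stationary. By theorem \ref{th1}(ii), all its
vectors are multiples of these $m$ vectors.

After merging and a choice of phases we obtain square factors $X_n$ of
$R_{t_n}$, with positive diagonals and with columns satisfying (\ref{stat}).
Their normalized columns converge to those of the invertible matrix $X$. The
equation $X_nX_n^*=R_{t_n}$ then shows that the norms converge too, so
$X_n\to X$. By lemma \ref{apr}, $\|K(X)\|_\infty<1/5$, and hence $X_n$ is
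good for large $n$. Thus every sequence converging to $t$ has a subsequence
in $\mathcal{T}$. So $\mathcal{T}$ is open in $[0,1]$, and
$\mathcal{T}=[0,1]$.

(ii) Let $b_j=Y_{ji}/Y_{ii}$, $j\neq i$. Up to a linear term,
$\Phi_i(Y)=Y_{ii}\,\xi(b)$, where
\begin{equation*}
\xi(b)=(1+\|b\|^2)\log(1+\|b\|^2)
+\sum_{j\neq i}|b_j|^2\log\frac{e^3\beta_{ij}^2}{|b_j|^2}.
\end{equation*}
The first term is an increasing convex function of $\|b\|^2$. The function
$t^2\log(e^3\beta^2/t^2)$ is increasing and convex on $[0,\beta]$. Hence
$\xi$ is convex on the polydisc $|b_j|\leq\beta_{ij}$, and so is its
perspective $Y_{ii}\,\xi(b)$ on $\mathcal{K}_i$.

By (\ref{beta}), $\sum_j\beta_{ij}\leq0.22$, so
$\sum_je^3\beta_{ij}^2<1$. Positivity of the relative entropy gives
$H(x)\leq-\sum_{j\neq i}|x_j|^2\log(e^3\beta_{ij}^2)$ whenever $x_i=0$. The
matrix $Y-|y\rangle\langle y|$ is positive semidefinite and has zero $i$-th
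row, so it decomposes into such vectors. Together with $y$ they form a
decomposition of $Y$ on which the sum of the values of $H$ is at most
$\Phi_i(Y)$. By (\ref{info}), every admissible value of $\sum_i\Phi_i(Y_i)$
in (\ref{prog}) is at least $H(\sqrt\pi)-A(\mathcal{E})$.

Conversely, let $x^i$ be the columns of the good factor of $R$. By lemma
\ref{apr}, $Y_i=|x^i\rangle\langle x^i|$ belongs to $\mathcal{K}_i$, and
$\Phi_i(Y_i)=H(x^i)$. This choice attains the bound.
\end{proof}

\subsection{The case of coherent states: proposition \ref{prop1}}
\label{pf3}

Let $c_n=e^{-\alpha^2/2}\alpha^n/\sqrt{n!}$ and
$f(\zeta)=\sum_{n\geq0}c_n\zeta^n$. Denote by $b_n$, $n\in\mathbb{Z}$, the
Fourier coefficients of $f\log|f|^2$ on the unit circle. They are real. As
in the majorant problem of Hardy and Littlewood \cite{hl}, the point is that
a nonlinear function of a series with positive coefficients can have a
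negative coefficient. We use two classical theorems \cite{tit}. By
Pringsheim's theorem, a power series with nonnegative coefficients and a
finite radius of convergence $r$ is singular at $\zeta=r$. By Hadamard's
theorem, an entire function of finite order with finitely many zeros is a
polynomial times the exponential of a polynomial.

\begin{Lem}\label{neg}
There is $n\geq0$ with $b_n<0$.
\end{Lem}

\begin{proof}
First we show that $f$ has infinitely many zeros. Let $P_x$ be the Poisson
distribution with mean $x^2$, $x>0$. Then
\begin{equation*}
\Sigma(x)\equiv e^{(\alpha^2-x^2)/2}f(x/\alpha)=\sum_n\sqrt{P_x(n)} .
\end{equation*}
We have $\Sigma(x)\geq(\max_nP_x(n))^{-1/2}\to\infty$ as $x\to\infty$. The
Cauchy--Schwarz inequality with the weights $1+(n-x^2)^2/x^2$ gives
$\Sigma(x)^2\leq2(1+\pi x)$. In particular $f$ has finite order. If it had
finitely many zeros, then $\Sigma$ would be a polynomial times the
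exponential of a polynomial. Such a function cannot tend to infinity and be
$O(\sqrt x)$.

Now suppose that $b_n\geq0$ for all $n\geq0$. The functions
$B_+=\sum_{n\geq0}b_n\zeta^n$ and $B_-=\sum_{n<0}b_n\zeta^n$ are holomorphic
inside and outside the unit circle, respectively. There the Cauchy integral
of $f\log|f|^2$ equals $B_+$ and $-B_-$. Put $Q(\zeta)=f(\zeta)f(1/\zeta)$.
The function $U=f\log Q$ is holomorphic in a neighborhood of $(0,\infty)$,
and it coincides with $f\log|f|^2$ on an arc of the circle around $1$.
Pushing this arc of the contour outwards, we see that $B_+$ continues
analytically through $1$. Beyond this point it equals $U-B_-$, so it
continues along the whole ray $[1,\infty)$. By Pringsheim's theorem $B_+$ is
entire.

Consequently the identity $\bigl((B_++B_-)/f\bigr)'=Q'/Q$, valid on
$(1,\infty)$, holds between meromorphic functions in all of $|\zeta|>1$. A
derivative has no residues, so $Q$ has no zeros in this domain. As
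$f(0)\neq0$, all zeros of $f$ lie on the unit circle. Hence there are
finitely many of them, a contradiction.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop1}]
Take $n$ from lemma \ref{neg}. We deform the observable in the way used for
acute pyramids in \cite{eng}. For $0\leq t\leq1$, multiply the $n$-th
coordinate of every $\varphi_\vartheta$ by $t$, and add the outcome
$(1-t^2)|n\rangle\langle n|$. The added outcome carries no information. With
$f_t=f-(1-t)c_n\zeta^n$ and $\mathsf{E}$ the mean over the circle, the
mutual information is
\begin{equation*}
J(t)=\mathsf{E}\,|f_t|^2\log\frac{|f_t|^2}{\mathsf{E}|f_t|^2}.
\end{equation*}
Since $J'(1)=2c_nb_n<0$, it exceeds $J(1)$ for $t$ slightly less than $1$.

In a suitable orthonormal basis, the PSK states have the coordinates
$c_{l,m}e^{2\pi ijl/m}$, $0\leq l<m$, where $c_{l,m}>0$ and
$c_{l,m}^2=\sum_{r\equiv l\,(\mathrm{mod}\,m)}c_r^2$. The vectors of the SRM
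have the coordinates $m^{-1/2}e^{2\pi ikl/m}$. For $m>n$ the same
calculation applies, with $f$ replaced by $\sum_{l<m}c_{l,m}\zeta^l$ and
$\mathsf{E}$ by the mean over the $m$-th roots of unity. On the circle this
polynomial differs from $f$ by at most $2\sum_{r\geq m}c_r$. Hence the
derivative at $t=1$ tends to $2c_nb_n$, and it is negative for all large
$m$.
\end{proof}

\end{document}
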